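# A SHORT PROOF OF BAYES FACTOR CONSISTENCY FOR TESTING UNIFORMITY AGAINST AN INFINITE-DIMENSIONAL EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Verdinelli and Wasserman that the Bayes factor for testing uniformity against an infinite-dimensional Legendre exponential family is consistent. The coefficients have independent, centered normal priors with standard deviations proportional to $j^{-k}$. The original theorem assumes $k>8$; we need only $k>3/2$. Under the null, the proof is one application of the Cauchy–Schwarz inequality. Under the alternative, we perturb a single coefficient, and this gives exponential convergence for every nonuniform distribution on the unit interval. The proof uses no Laplace approximation, martingale, posterior consistency theorem or Kullback–Leibler support condition.

*AMS subject classifications.* Primary 62F15, 62G10.
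*Key words and phrases.* Bayes factor, consistency, Gaussian process prior, Hellinger affinity, smooth test.

## 1. Introduction.

A Bayesian can check a hypothesized distribution by placing it inside a nonparametric model and computing the Bayes factor $B_n$ in its favor. Such a test should at least be consistent: $B_n$ should grow without bound when the hypothesis is right and vanish when it is wrong. Verdinelli and Wasserman [(1998), Theorem 8.1] established this for a uniform null and an exponential family with infinitely many Gaussian coefficients. Our aim is to obtain their theorem from first principles in about a page.

Earlier arguments are of three kinds. The first is direct approximation. Under the null, Verdinelli and Wasserman truncate the family at a dimension that grows with $n$, control the maximum likelihood estimator and the information matrix, and apply Laplace's method. Under the alternative, they quote a lemma of Barron (1988) saying that the prior charges every Kullback–Leibler neighborhood of the true density.

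The second kind appeals to posterior consistency, and it gives the simplest earlier treatment that we know. Dass and Lee (2004) handle a point null for general priors, with almost sure convergence, by means of the theorem of Doob (1949). They handle alternatives in the Kullback–Leibler support of the prior by means of the theorem of Schwartz (1965). The work is then done by those two theorems and by a separate determination of the support. Moreover, as we shall see, some alternatives allowed by Verdinelli and Wasserman lie outside that support. For comparisons of more general models, see Walker, Damien and Lenk (2004) and Ghosal, Lember and van der Vaart (2008).

The third kind consists of general principles about mixtures. The link between consistent tests and vanishing Hellinger affinity goes back to Kraft (1955). Kleijn [(2017), Lemma 2.2 and Theorem 2.4] shows that a test need only be consistent at almost every point of the prior for the posterior to separate two hypotheses at almost every point. Wang, Agrawal and Ramdas [(2026), Theorem 3.1] find the null limit for mixtures of bets on a bounded mean. Flynn, Larsson and Ramdas [(2027), Theorem 19], in the tradition of Berk (1966), show under an integrability condition that a mixture grows at least at the essential supremum of the growth rates of its components.

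Our proof is closest in spirit to this third group, although it invokes none of these results. We reduce both halves of the theorem to the fact behind Neyman's (1937) smooth test: under a nonuniform distribution, some nonconstant Legendre polynomial has nonzero mean. Under the alternative, a small tilt along that polynomial already fits better than the uniform, so there is no need to approximate the true density. Under the null, the same fact supplies a statistic that has mean 1 but diverges under almost every draw from the prior, and a single inequality finishes the proof.

Sections 2 and 3 describe the model and the prior. Section 4 gives an alternative outside the Kullback–Leibler support; it is not needed for the proof. Section 5 contains the theorem, its proof and two corollaries. Section 6 compares the proof with its predecessors.

## 2. The model.

Let $P_0$ be the uniform distribution on $[0,1]$, with density $p_0\equiv1$. Let $\phi_0\equiv1,\phi_1,\phi_2,\ldots$ be the Legendre polynomials, scaled to be orthonormal under $P_0$. Thus $\phi_j$ has degree $j$, and $b_j=\sup_u|\phi_j(u)|=\sqrt{2j+1}$. For $\psi=(\psi_1,\psi_2,\ldots)$ put

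$$
g(u|\psi)=\exp\Big\{\sum_{j=1}^\infty\psi_j\phi_j(u)-c(\psi)\Big\},\qquad
c(\psi)=\log\int_0^1\exp\Big\{\sum_{j=1}^\infty\psi_j\phi_j(u)\Big\}\,du .
$$

We observe independent $Y_1,Y_2,\ldots$ from a distribution $P$ on $[0,1]$. With $D(p\|q)=\int p\log(p/q)$, the hypotheses of Verdinelli and Wasserman are

$H_0$: $P=P_0$;

$H_1$: $P$ has a density $p=g(\cdot|\psi)$ with $\sum_j|\psi_j|<\infty$ and $0<D(p_0\|p)<\infty$.

All that we shall use from $H_1$ is that $P\ne P_0$. For any distribution $P$ on $[0,1]$,

$$
P\neq P_0\quad\Longrightarrow\quad\int\phi_j\,dP\neq0\ \text{ for some } j\ge1. \tag{1}
$$

Indeed, if all these integrals vanish, then $P$ and $P_0$ agree on polynomials. By the Weierstrass theorem they agree on continuous functions, so they are equal.

## 3. The prior.

Under the prior $\pi$, the $\psi_j$ are independent $N(0,\tau^2/c_j^2)$ variables, where $\tau$ and the $c_j$ are fixed positive numbers. We assume throughout that

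$$
\sum_{j=1}^\infty b_j/c_j<\infty. \tag{2}
$$

This holds for $c_j=j^k$ with $k>3/2$, and for $c_j=k^j$ with $k>1$.

Define $\|\psi\|=\sum_jb_j|\psi_j|$, so that $|\sum_j\psi_j\phi_j(u)|\le\|\psi\|$ for every $u$. The prior mean of $\|\psi\|$ is at most $\tau\sum_jb_j/c_j$, so $\pi$ is concentrated on $S=\{\psi;\ \|\psi\|<\infty\}$. For $\psi\in S$ the series converges uniformly, and $g(\cdot|\psi)$ is a positive, continuous density. The Bayes factor $B_n$ in favor of $H_0$ is given by

$$
B_n^{-1}=\int_S\prod_{i=1}^ng(Y_i|\psi)\,\pi(d\psi). \tag{3}
$$

## 4. An example.

The distribution function $F(u)=1/(1-\log u)$ on $(0,1]$ has density

$$
p(u)=\frac1{u(1-\log u)^2}. \tag{4}
$$

**LEMMA 4.1.** *The density* (4) *belongs to $H_1$, but $D(p\|g(\cdot|\psi))=\infty$ for every $\psi\in S$.*

The calculation is given in the Appendix.

Every Kullback–Leibler neighborhood of this $p$ therefore has prior probability 0. In particular, Lemma 8.1 of Verdinelli and Wasserman (1998) does not hold under its printed hypothesis $D(p_0\|p)<\infty$; its conclusion requires $D(p\|p_0)<\infty$. Hence a proof that needs the true density to be in the Kullback–Leibler support misses part of $H_1$. Their theorem is nonetheless correct as stated.

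## 5. Consistency.

### 5.1. *Consistency of the Bayes factor.*

The following statement contains Theorem 8.1 and Corollary 8.1 of Verdinelli and Wasserman (1998).

**THEOREM 5.1.** *Let $\pi$ be the prior of Section* 3, *with* (2) *in force; for instance, let $c_j=j^k$ with $k>3/2$. Let $Y_1,Y_2,\ldots$ be i.i.d. from a distribution $P$ on $[0,1]$.*

(i) *If $P\ne P_0$, and in particular under $H_1$, there is an $r>0$ such that, almost surely, $B_n\le e^{-nr}$ for all large $n$.*

(ii) *If $P=P_0$, then $B_n^{-1}\to0$ in probability.*

Case (ii) needs no preparation. For case (i) we need one standard property of series priors; compare Barron, Schervish and Wasserman (1999).

**LEMMA 5.1.** *If $\psi^*$ has finitely many nonzero coordinates and $r>0$, then $\pi(\|\psi-\psi^*\|<r)>0$.*

PROOF. Take $m$ so large that $\psi_j^*=0$ for $j>m$ and $\tau\sum_{j>m}b_j/c_j<r/2$. The events

$$
\sum_{j\le m}b_j|\psi_j-\psi_j^*|<r/2\qquad\text{and}\qquad\sum_{j>m}b_j|\psi_j|<r/2
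$$

are independent. The first has positive probability because $(\psi_1,\ldots,\psi_m)$ has a positive density. The second has positive probability because its left side has mean less than $r/2$. □

PROOF OF CASE (i) OF THEOREM 5.1. Choose $j$ as in (1), let $e_j$ be the $j$th unit vector, and set

$$
h(t)=\int\log g(u|te_j)\,dP(u)=t\int\phi_j\,dP-\log\int_0^1e^{t\phi_j(u)}\,du .
$$

Since $h(0)=0$ and $h'(0)=\int\phi_j\,dP\ne0$, there is a $t$ with $h(t)>0$. Put $\psi^*=te_j$, $r=h(t)/4$ and $A=\{\psi;\ \|\psi-\psi^*\|<r\}$.

For $\psi\in A$, the series with coefficients $\psi$ and $\psi^*$ differ by at most $r$ at every $u$, and so $|c(\psi)-c(\psi^*)|\le r$. Hence $g(u|\psi)\ge e^{-2r}g(u|\psi^*)$ for every $u$. Restricting the integral (3) to $A$ gives

$$
\frac1n\log B_n^{-1}\ \ge\ \frac{\log\pi(A)}n-2r+\frac1n\sum_{i=1}^n\log g(Y_i|\psi^*). \tag{5}
$$

Here $\pi(A)>0$ by Lemma 5.1, and the summands are bounded and i.i.d. with mean $4r$. By the strong law, the right side tends to $2r$ almost surely, so it eventually exceeds $r$. □

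PROOF OF CASE (ii) OF THEOREM 5.1. Write $E_\psi$ for expectation under i.i.d. sampling from $g(\cdot|\psi)$, so that $E_0$ refers to $P_0$. Let

$$
T_n=n\sum_{j=1}^\infty2^{-j}\,\overline\phi_j^{\,2},\qquad\text{where }\ \overline\phi_j=\frac1n\sum_{i=1}^n\phi_j(Y_i).
$$

Under $P_0$ each $\phi_j(Y_i)$ has mean 0 and variance 1, so $E_0T_n=1$.

If $\psi\in S$ and $\psi\ne0$, then $g(\cdot|\psi)$ is not uniform, because $\psi_j=\int_0^1\phi_j(u)\log g(u|\psi)\,du$. Under sampling from such a density, (1) and the strong law give some $\overline\phi_j$ a nonzero limit, so $T_n\to\infty$ almost surely. This applies to $\pi$-almost every $\psi$.

By the Cauchy–Schwarz inequality, followed by (3) and Fubini's theorem,

$$
\big(E_0B_n^{-1/2}\big)^2\ \le\ E_0(1+T_n)\;E_0\Big(\frac{B_n^{-1}}{1+T_n}\Big)\ =\ 2\int_SE_\psi\Big(\frac1{1+T_n}\Big)\,\pi(d\psi). \tag{6}
$$

The right side tends to 0 by bounded convergence, applied first to $E_\psi$ and then to $\pi$. Markov's inequality now gives $B_n^{-1}\to0$ in probability. □

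This completes the proof of the theorem. The rest of the section records some by-products.

REMARK. Under $P_0$, the sequence $B_n^{-1}$ is a nonnegative martingale and so converges almost surely. By case (ii) the limit is 0. This recovers, for the present prior, the almost sure statement of Dass and Lee (2004).

**COROLLARY 5.1.** *Under* (2), *Theorem* 5.1 *remains true when $\tau$ is given any proper prior on $(0,\infty)$.*

PROOF. We used only three properties of $\pi$: that $\pi(S)=1$, that $\pi(\{0\})=0$, and the conclusion of Lemma 5.1. Each holds for every $\tau>0$, and each is preserved by averaging over $\tau$. □

This covers the half-normal prior on $\tau$ that Verdinelli and Wasserman recommend in practice.

### 5.2. *The exponential rate.*

Arguments based on the Kullback–Leibler support also identify the exponent in case (i). Inequality (5) yields the same information, for every $P$. We set $D(P\|P_0)=D(p\|p_0)$ if $P$ has a density $p$, and $D(P\|P_0)=\infty$ otherwise. We use the Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3], which states that

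$$
D(P\|P_0)=\sup_{f\in C[0,1]}\Big\{\int f\,dP-\log\int_0^1e^{f(u)}\,du\Big\}. \tag{7}
$$

**COROLLARY 5.2.** *In the setting of Theorem* 5.1, *$n^{-1}\log B_n^{-1}\to D(P\|P_0)$ almost surely, whether this limit is finite or infinite.*

PROOF. Inequality (5) holds for every $\psi^*$ with finitely many nonzero coordinates and every $r>0$. Let $n\to\infty$, and then let $r\to0$ along a sequence. The expression in braces in (7) is unchanged when a constant is added to $f$. It is therefore an almost sure lower bound for $\liminf n^{-1}\log B_n^{-1}$ whenever $f$ is a polynomial. The expression is also continuous in the supremum norm, so the supremum in (7) is approached along a sequence of polynomials. This proves the lower bound.

For the upper bound we may suppose that $P$ has a density $p$ with $D(p\|p_0)<\infty$. The ratio $R_n=B_n^{-1}/\prod_{i\le n}p(Y_i)$ has mean at most 1 under $P$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $R_n\le n^2$ for all large $n$. Finally, $n^{-1}\sum_{i\le n}\log p(Y_i)\to D(p\|p_0)$ almost surely. □

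## 6. Discussion.

Under the null, inequality (6) replaces the truncation, likelihood asymptotics, eigenvalue bounds and Laplace approximation of the original proof. It also replaces Doob's theorem in the later proof, and with it martingale convergence and the measurable recovery of the parameter from the data. The quantity $E_0B_n^{-1/2}$ is the Hellinger affinity between the null and the prior predictive distribution, and $T_n$ is a weighted version of Neyman's statistic. Thus (6) is a direct form of the testing principle of Kraft and Kleijn, in which no critical value has to be chosen.

Under the alternative, the earlier proofs compare each hypothesis with the true density, and must show that the prior can approximate that density. Comparing the two hypotheses with each other removes this step. Since the bound behind (5) is uniform over $A$, the strong law is applied to just one bounded function, and the usual Fubini–Fatou argument is unnecessary as well.

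Like the original theorem, ours concerns a fully specified null. We have not treated unknown parameters in the nominal model, nor the rate at which $B_n$ grows under $H_0$.

## APPENDIX

PROOF OF LEMMA 4.1. Let $f=\log p=-\log u-2\log(1-\log u)$. Then $|f(u)|\le|\log u|$, so $f$ is square integrable. In particular $D(p_0\|p)=-\int_0^1f$ is finite, and it is positive because $p$ is not uniform.

Put $\psi_j=\int_0^1f\phi_j$ and

$$
v(u)=u(1-u)f'(u)=(1-u)\{2F(u)-1\}.
$$

Then $v(0+)=-1$, $v(1)=0$ and $\int_0^1|v'|\le\int_0^1(1+2p)=3$. Legendre's equation reads $\{u(1-u)\phi_j'\}'=-j(j+1)\phi_j$. Since $u(1-u)f(u)$ vanishes at both endpoints, two integrations by parts give

$$
j(j+1)\psi_j=\int_0^1v\phi_j'=\phi_j(0)-\int_0^1v'\phi_j .
$$

Hence $|\psi_j|\le4b_j/\{j(j+1)\}$, and $\sum_j|\psi_j|<\infty$. Because $\int_0^1|\phi_j|\le1$, the series $\sum_{j\ge1}\psi_j\phi_j$ converges absolutely almost everywhere. Its sum agrees with its $L^2$ limit, which is $f-\int_0^1f$. Thus $p=g(\cdot|\psi)$ almost everywhere, and $p$ belongs to $H_1$.

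Finally, $f=1/F-1+2\log F$, so the substitution $s=F(u)$ gives

$$
D(p\|p_0)=\int_0^1\Big(\frac1s-1+2\log s\Big)\,ds=\infty .
$$

Each density $q$ indexed by a point of $S$ has a bounded logarithm, so $D(p\|q)=\infty$ as well. □
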